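# Sharp Thresholds for Learning and Clustering Noisy Series with Random Shared Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much is gained by analyzing many unlabeled series together, when each series is a sum of $l$ undamped sinusoids with random phases in white Gaussian noise. The series have length $T$ and fall into $T^\kappa$ classes, each with its own random frequencies. Here $l$ and $\kappa<l$ are fixed and $T\to\infty$, so the frequencies may far outnumber the samples of a series. For polynomially small signal-to-noise ratios and non-integer $\kappa$, we find the exact exponent of the number of series needed to learn the classes. It has steps and ramps. Just below a ramp, small groups of frequencies can be located but cannot be assembled into classes. For logarithmic signal-to-noise ratios and amplitudes of equal modulus, we find the exact exponent in the range where single series cannot be labeled, and the sharp threshold for partitioning the series into classes of fixed size. Above each threshold a polynomial-time method recovers almost all classes. Below it no method recovers a positive fraction of them.

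## 1 Introduction

A natural way to cluster oscillating series is to group those that contain the same frequencies. Pogorelyuk and Rowley [1] proposed to do so by applying Dynamic Mode Decomposition (DMD) [2], or equivalently the Matrix Pencil method [3], to the entire dataset. They posed the problem of estimating both the frequencies and the partition from noisy series. They proved that the eigenvectors of the pencil reveal the partition if there is no noise and the series are longer than the total number of frequencies. This leaves open how short and how noisy the series may be, and how many of them are then needed.

Several lines of work bear on this question. The stability of the Matrix Pencil method and ESPRIT is well understood for one or many snapshots, when there are fewer frequencies than samples per snapshot [4, 5, 6]. Mixtures of linear dynamical systems can be learned from polynomially many trajectories [7, 8]. However, [7] observes the full state, and [8] uses observed inputs and linearly independent Markov parameters, which for scalar systems bounds the number of classes by the length. Ramesh, Murthy and Tyagi [9] recover several disjoint supports from unlabeled random measurements by fourth moments, with a gap between their upper and lower bounds. Carpentier and Verzelen [10] determine the sample size that low-degree polynomials need for Gaussian mixtures with more random centers than dimensions. We know of no matching information-theoretic bounds for the problem of [1] when the frequencies outnumber the samples.

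We give such bounds for scalar series with a fixed number $l$ of undamped sinusoids, independent random phases, white Gaussian noise, and $P\approx T^\kappa$ classes with random frequencies, where $0<\kappa<l$. Let $\rho$ be the energy of one sinusoid relative to the noise variance.

- If $\rho$ is a negative power of $T$ and $\kappa$ is not an integer, we find the exact exponent of the number of series needed to learn the classes (Theorem 1).
- If $l\rho=R\log T$ with $0<R<\kappa$ and the amplitudes have equal modulus, we find this exponent again. It decreases from $2\kappa$ to $\kappa$ as $R$ grows (Theorem 2).
- If $l\rho=R\log T$, the amplitudes have equal modulus, and every class has a fixed number $k\ge2$ of series, the threshold for clustering is $R=\kappa+(l-\kappa)/k$ (Theorem 3).

The first result has an unexpected feature. In high noise, sample complexity is usually set by the first moment that identifies the model [11]. Here the relevant moment displays small subsets of the frequencies of each class. To decide which subsets belong together, one may have to locate them polynomially more accurately than the resolution $1/T$. This cost is unavoidable even if the final answer is only wanted to accuracy $1/T$.

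The proofs draw on known ideas. Higher-order statistics are a standard means of resolving more sources than sensors [12]. The assembly of classes from pairs is the hypergraph reconstruction problem of Bresler, Guo, Polyanskiy and Yao [13]. We use their algorithm of listing cliques, and our constant $\beta_2$ is their threshold. We need larger subsets, continuous locations and noise, and our converse argument is different from theirs. Our information bounds use the moment expansion familiar from [11], the covering argument of Yang and Barron [14], and Hayashi's resolvability estimate [15]. The tests for Theorems 2 and 3 are related to sparse mixture detection [16] and submatrix scanning [17]. Transitions of the kind we prove are called all-or-nothing [18].

Section 2 describes the model and the statistics that replace the pencil. Section 3 states the results and the methods, and section 4 works out two examples. The proofs of the main results are in the appendices.

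## 2 Comparison Between Matrix Pencils and Pooled Periodograms

### 2.1 The Model

Fix an integer $l\ge1$ and a number $\kappa>0$. Let $P=\lfloor T^\kappa\rfloor$ and $T\to\infty$. Frequencies lie in $\mathbb T=\mathbb R/\mathbb Z$, and tuples are compared in the maximum distance $|\cdot|$. A tuple is *$\Delta$-separated* if its entries are at mutual distances at least $\Delta$.

Put $\Delta=T^{-1/2}$. The *classes* $\theta_1,\dots,\theta_P$ are independent and uniform on the $\Delta$-separated tuples of $\mathbb T^l$. For large $T$ their density on this set lies between 1 and 2. No separation between different classes is assumed.

We observe $Y=(y_1,\dots,y_N)$, where
$$
y_i=x_i+s_i,\qquad x_i=\sqrt\rho\sum_{m=1}^l\xi_{im}\,a(\theta_{c_i,m}),\qquad a(\varphi)=T^{-1/2}\big(e^{2\pi \mathrm i\varphi t}\big)_{t=0}^{T-1}.\tag{1}
$$
The noise vectors $s_i$ have law $\mathcal{CN}(0,I)$. The amplitudes $\xi_{im}$ have a fixed, bounded, rotation-invariant law with $\mathbb E|\xi|^2=1$. The classes, amplitudes, noise vectors and the vector of labels $(c_i)$ are mutually independent. The parameters $l,P,\rho$ are known.

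We consider two laws for the labels. With *independent labels*, the $c_i$ are independent and uniform on $\{1,\dots,P\}$. With *classes of size $k$*, we have $N=kP$, and the labeling is uniform among those that use every label $k$ times. In both cases $I_j=\{i:c_i=j\}$.

Below, "with high probability" means with probability $1-o(1)$. A quantity is *negligible* if it is $O(T^{-A})$ for every $A$. Positive constants $c,C$ do not depend on $T$. We use a small fixed parameter $0<\eta<1/4$ and set $b=T^{\eta-1}$. Constants hidden in $O(\eta)$ do not depend on $\eta$.

### 2.2 Matrix Pencils

The pencil used in [1] is built from matrices with one row per series and fewer than $T$ columns. It has fewer than $T$ eigenvalues, so it cannot return $Pl$ frequencies once $\kappa\ge1$. The covariance of the data has a further limitation: it depends only on the union of the classes. To see which frequencies occur together, we multiply several values of the periodogram of one series before averaging over the series.

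### 2.3 Windowed Periodograms

Fix $0<\varepsilon\le1/4$ and a smooth $w:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals 1 on $[\varepsilon,1-\varepsilon]$. Let $h(\varphi)$ be the vector $(w(t/T)e^{2\pi\mathrm i\varphi t})_t$ scaled to unit length. With $w_t=w(t/T)/\sum_{t'}w(t'/T)$,
$$
|h(\varphi)^*a(\varphi+u)|^2=\omega\,g(u),\qquad g(u)=\sum_{t,t'}w_tw_{t'}\cos 2\pi u(t-t').
$$
Here $\omega=(\sum_t w(t/T))^2/(T\sum_t w(t/T)^2)$ converges to a limit $\omega_\infty\in[1-2\varepsilon,1]$.

*Lemma 1*: The following hold for large $T$.

1. Both $g(u)$ and $h(\varphi)^*h(\varphi+u)$ are negligible, uniformly in $|u|\ge b$.
2. $g(u)\le1-c_0\min(1,T^2|u|^2)$, where $c_0\in(0,1)$ is absolute.
3. $|g'|\le2\pi T$, and $g'(u)\le-cT^2u$ for $0\le u\le1/(4T)$.
4. Let $\rho=O(\log T)$, and let $\varphi$ be a $3b$-separated tuple with at most $l$ entries. Condition on the frequencies and amplitudes of a series $y$. Then $(h(\varphi_m)^*y)_m$ differs negligibly, in total variation and in every fixed moment, from a vector of independent $\mathcal{CN}(\mu_m,1)$ variables. If $y$ has a frequency $f$ within $b$ of $\varphi_m$, with amplitude $\xi$, then $|\mu_m|^2=\rho\omega|\xi|^2g(\varphi_m-f)$. Otherwise $\mu_m=0$.

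*Proof*: Repeated summation by parts bounds the quantities in part 1 by $C_A(T|u|)^{-A}$ for every $A$.

We have $w_t\ge1/T$ for $n\ge T/3$ consecutive values of $t$. Keeping only these in $1-g$ gives
$$
1-g(u)\ge\frac{n^2}{T^2}\Big(1-\frac{\sin^2\pi nu}{n^2\sin^2\pi u}\Big),
$$
which proves part 2. For part 3, differentiate the sum and use $\sin z\ge2z/\pi$ on $[0,\pi/2]$.

In part 4, separation shows that each $\varphi_m$ is within $b$ of at most one frequency, and conversely. By part 1, the mean of the Gaussian vector is negligibly far from a vector $\mu$ as described, and its covariance is negligibly far from the identity. ∎

## 3 Learning and Clustering of Series

### 3.1 Thresholds

An estimator of the classes returns a list of at most $P$ tuples. Class $j$ is *found* if a reordering of some listed tuple is within $1/T$ of $\theta_j$. We say that *learning succeeds* if, for some polynomial-time estimator, the expected fraction of classes found tends to 1. *Learning fails* if this fraction tends to 0 for every estimator, whatever its running time. The degree of the polynomial may depend on the fixed parameters.

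For $1\le q<l$ define
$$
\beta_q=q-\frac{l-q}{\binom lq-1},
$$
and put $\beta_l=l$. If $l\ge2$, then $\beta_1=0$, and $q-1<\beta_q\le q$ for $2\le q\le l$. We use the convention $\kappa/0=\infty$.

*Theorem 1*: Consider (1) with independent labels. Let $\kappa\in(0,l)$ be a non-integer, $\rho=T^{-\gamma}$ with $\gamma>0$, and $N=\lfloor T^\nu\rfloor$. Set $q=\lceil\kappa\rceil$ and
$$
\nu_1=2\kappa+2q\gamma+2\min\Big\{\gamma,\ \Big(\frac{\kappa}{\beta_q}-1\Big)_+\Big\}.
$$
Learning succeeds if $\nu>\nu_1$ and fails if $\nu<\nu_1$.

*Proof*: See Appendix B.

The first two terms correspond to $P^2\rho^{-2q}$ series, the number at which the $q$-element subsets of the classes become visible. The last term is the cost of assembling them. One can locate them to accuracy $P^{-1/\beta_q}$, or pass to subsets of size $q+1$. The theorem says that no method improves on the cheaper of these options.

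*Theorem 2*: Consider (1) with independent labels and $|\xi|=1$. Let $0<R<\kappa<l$, $l\rho=R\log T$ and $N=\lfloor T^\nu\rfloor$. Set
$$
\nu_2(R)=\begin{cases}2\kappa-2R,&R\le\kappa/3,\\[2pt] (\kappa+R)^2/(4R),&R\ge\kappa/3.\end{cases}
$$
Learning succeeds if $\nu>\nu_2(R)$ and fails if $\nu<\nu_2(R)$.

*Proof*: See Appendix C.

For $R<\kappa$, the label of a series cannot be guessed from that series even if all classes are known (see the end of Appendix C). The next theorem shows that for $R>\kappa$ a bounded number of series per class reveals both the classes and the partition.

We say that *clustering succeeds* if some polynomial-time estimator returns a partition that contains an expected fraction $1-o(1)$ of the sets $I_j$ exactly. *Clustering fails* if, for every rule that proposes a partner $\hat\imath\ne i$ for each $i$, the expected fraction of indices with $c_{\hat\imath}=c_i$ tends to 0.

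*Theorem 3*: Consider (1) with classes of fixed size $k\ge2$ and $|\xi|=1$. Let $0<\kappa<l$ and $l\rho=R\log T$ with $R>0$. Set
$$
R_k=\kappa+\frac{l-\kappa}{k}.
$$
Learning and clustering both succeed if $R>R_k$, and both fail if $R<R_k$.

*Proof*: See Appendix D.

Two further results explain the hypotheses. The first concerns the restriction $\kappa<l$.

*Proposition 1*: Consider (1) with independent labels. If $\kappa>l$, $\rho=O(\log T)$ and $N\le T^{O(1)}$, then the mutual information between $\theta_1$ and $Y$ tends to 0.

The second concerns the randomness of the frequencies. The order $q$ in Theorem 1 is about $\log P/\log T$. For arbitrary frequencies and fixed dimensions, the required order grows linearly in $P$. Damping is allowed in this statement.

*Proposition 2*: Fix $l\ge2$, $P\ge2$ and $T>l$. Let $x_i(t)=\sqrt\rho\sum_m\xi_{im}\lambda_{c_i,m}^t$, with independent labels, independent standard complex Gaussian amplitudes, and noise as in (1). Let the $\lambda_{j,m}$ be any points of the closed unit disc at mutual distances at least $1/(Pl)$. Fix a sufficiently small accuracy. As $\rho\to0$, the least $N$ that allows all classes to be estimated to this accuracy, with probability at least $2/3$ for every such configuration, is of order $\rho^{-2q_*}$, where
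$$
q_*=\max\Big\{2,\ \Big\lceil\frac{P}{\lfloor(T-1)/l\rfloor}\Big\rceil\Big\}.
$$

*Proofs*: See Appendix E.

### 3.2 Implementation

Each method searches a uniform grid in $\mathbb T$. A grid tuple is *admissible* if it is $\Delta/2$-separated. To *thin* a set of tuples at distance $r$ is to choose greedily a maximal subset whose members are more than $r$ apart under all reorderings. All searches have polynomial size.

**The method for Theorem 1.** Choose an order $q$ with $\kappa<q\le l$, and define $\delta$ by
$$
\nu=2\kappa+2q\gamma+2(\delta-1).\tag{2}
$$
We require $\delta>1$, $\eta<\delta-1$ and $\kappa<q(1-\eta)$. The grid has $\lceil T^{\delta+1}\rceil$ points. Put $\zeta=T^{\eta+1-\delta}$ and $r=C_1\zeta/T$, with $C_1$ from Lemma 4, and let $G(u)=\prod_{m=1}^qg(u_m)$.

*Step 1*: For every $3b$-separated grid $q$-tuple $\varphi$, compute
$$
\hat S(\varphi)=\frac{P}{N(\rho\omega)^q}\sum_{i=1}^N\prod_{m=1}^q\big(|h(\varphi_m)^*y_i|^2-1\big).
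$$

*Step 2*: Accept an admissible $q$-tuple $\varphi$ if $\hat S(\varphi)\ge1/2$ and $\hat S(\psi)\le G(\psi-\varphi)+2\zeta$ for all grid tuples $\psi$ within $2b$ of $\varphi$.

*Step 3*: Call an admissible $l$-tuple a *candidate* if all its $q$-subtuples are accepted.

*Step 4*: Thin the candidates at distance $2r$. If more than $P$ remain, keep any $P$ of them.

**The method for Theorem 2.** The grid has $\lceil T\log T\rceil$ points. Choose the window so that $R'=\omega_\infty R$ satisfies $\nu>\nu_2(R')$. Put
$$
\sigma=\min\Big\{1,\frac{\kappa-R'}{2R'}\Big\},\qquad v_0=\frac{(1+\sigma)^2R'}{l},\qquad v_1=\frac{\sigma^2R'}{l},\qquad Z_0=NT^{-\kappa-lv_1}.
$$

*Step 1*: For every admissible $l$-tuple, compute
$$
Z(\varphi)=\sum_{i=1}^N\prod_{m=1}^l\Big(\mathbf 1\{|h(\varphi_m)^*y_i|^2\ge v_0\log T\}-T^{-v_0}\Big).
$$

*Step 2*: Accept the tuples with $Z(\varphi)\ge T^{-\eta}Z_0$, and thin them at distance $2/(3T)$.

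**The method for Theorem 3.** The grid again has $\lceil T\log T\rceil$ points. Choose $R'<R$ close to $R$, and a window with $\omega_\infty R>R'$.

*Step 1*: Say that series $i$ *responds* at a grid point $f$ if $|h(f)^*y_i|^2\ge(R'/l)\log T$.

*Step 2*: List all *blocks*. A block is a pair $(I,\varphi)$, with $|I|=k$ and $\varphi$ an admissible $l$-tuple, such that every series in $I$ responds at every entry of $\varphi$.

*Step 3*: Among the index sets that occur in blocks, keep those that intersect no other. Return each kept set with one of its tuples, and group the remaining series arbitrarily.

## 4 Examples

### 4.1 Three Weak Sinusoids per Series

For $l=3$ and $\gamma=1$, Theorem 1 gives
$$
\nu_1=\begin{cases}2\kappa+4,&0<\kappa\le3/2,\ \kappa\ne1,\\ 10\kappa/3+2,&3/2\le\kappa<2,\\ 2\kappa+6,&2<\kappa<3.\end{cases}
$$
Take $\kappa=1.8$. For $\nu>7.6$, Step 2 locates almost all pairs of frequencies that share a class, with no spurious pairs (Lemma 4). Yet for $\nu<8$ no estimator finds a positive fraction of the triples, because pairs from different classes form too many false triangles. For $\nu>8$ the pairs are located more accurately than $T^{-1.2}$, and the false triangles become rare. Running the method directly with $q=3$ would require $\nu>9.6$.

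### 4.2 Small Classes

Let $l=4$ and $\kappa=1$, so there are $4T$ frequencies in total. The periodogram of the noise has maximum about $\log T$. Picking the frequencies of each series from its own periodogram therefore requires $R>4$. By Theorem 3, clustering has threshold $1+3/k$. Three unlabeled series per class halve the required energy, and large classes reduce it by a factor approaching four.

## 5 Conclusions

For random undamped frequencies, a fixed number of sinusoids per series and white Gaussian noise, we have found matching upper and lower bounds for the estimation problem of [1] in three regimes. In this model, the series need not be longer than the total number of frequencies. Polynomially many series suffice when $T$ exceeds $P^{1/l}$ by a polynomial factor.

Theorems 1–3 do not describe the behavior exactly at the thresholds, and Theorem 1 excludes integer $\kappa$. Damping, vector-valued series and growing $l$ also lie outside these theorems.

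## Appendix A

This appendix collects the tools for the lower bounds. We write $\mathrm H$ for entropy, $\mathrm I$ for mutual information, and $\Theta=(\theta_1,\dots,\theta_P)$. It suffices to consider deterministic estimators. By symmetry, the expected fraction of classes found equals the probability that class 1 is found.

*Lemma 2*: Let $U$ take at most $T^{O(1)}$ values, and let $\mathcal L_0,\mathcal L_1$ be sets determined by $Y$. Suppose that, for constants $A\ge c>0$ and $\epsilon\ge0$:

- with high probability, $U\in\mathcal L_0$ and $|\mathcal L_0|\le T^A$;
- always, $|\mathcal L_1|\le T^{A-c+o(1)}$;
- $\mathrm H(U|Y)\ge(A-\epsilon-o(1))\log T$.

Then $\limsup\Pr(U\in\mathcal L_1)\le\epsilon/c$.

*Proof*: Distinguish three cases: $U\in\mathcal L_1$; $U\notin\mathcal L_1$ but the event in the first hypothesis holds; and neither. The last has probability $o(1)$. Conditioning on the case gives
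$$
\mathrm H(U|Y)\le\log3+\big(A-c\Pr(U\in\mathcal L_1)+o(1)\big)\log T.\qquad∎
$$

Since the classes are independent and play symmetric roles,
$$
\mathrm I(\theta_1;Y)\le \mathrm I(\Theta;Y)/P.\tag{3}
$$
It follows that, for $\kappa<l$,
$$
\mathrm I(\Theta;Y)=o(P)\quad\Longrightarrow\quad\text{learning fails.}\tag{4}
$$
Indeed, divide $\mathbb T^l$ into cubes of side $1/T$, and let $U$ be the cube containing $\theta_1$. By (3), $\mathrm H(U|Y)\ge l\log T-O(1)$. Let $\mathcal L_0$ contain all cubes, and let $\mathcal L_1$ contain the $O(P)$ cubes within $1/T$ of a reordered listed tuple. Lemma 2 applies with $A=l$, $c=l-\kappa$ and $\epsilon=0$.

Let $\mathbb E_0$ denote expectation under pure noise. The likelihood ratio of a signal $x$ is $L_x(y)=\exp(2\operatorname{Re}x^*y-\|x\|^2)$, and
$$
\mathbb E_0L_x^{1+\sigma}=e^{\sigma(1+\sigma)\|x\|^2},\qquad \mathbb E_0L_xL_{x'}=e^{2\operatorname{Re}x^*x'}.\tag{5}
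$$
For a law $\mu$ of $x$, put $L_\mu=\mathbb E_\mu L_x$, and let $p_\mu$ be the law of $x+s$. Suppose that $\mu,\mu'$ have bounded support and are invariant under multiplication by unit scalars. Then
$$
\mathrm{KL}(p_\mu\|p_{\mu'})\le e^{\mathbb E_{\mu'}\|x\|^2}\sum_{p\ge1}\frac1{(p!)^2}\big\|\mathbb E_\mu(xx^*)^{\otimes p}-\mathbb E_{\mu'}(xx^*)^{\otimes p}\big\|_F^2.\tag{6}
$$
To see this, bound the divergence by $\mathbb E_0[(L_\mu-L_{\mu'})^2/L_{\mu'}]$. Jensen's inequality gives $L_{\mu'}\ge\exp(-\mathbb E_{\mu'}\|x\|^2)$. Now expand the second exponential in (5). By invariance, only the terms $|x^*x'|^{2p}/(p!)^2$ survive integration.

For a class $\theta$, put $u=\sum_m\xi_ma(\theta_m)$ and
$$
A_p(\theta)=\mathbb E_\xi(uu^*)^{\otimes p},\qquad M_p=\frac1P\sum_jA_p(\theta_j).
$$
With $K=l\sup|\xi|$ we have $\|A_p\|_F\le K^{2p}$. Independence of the classes gives
$$
\mathbb E\|M_p-\mathbb EM_p\|_F^2\le K^{4p}/P.\tag{7}
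$$

*Lemma 3*: With independent labels, for every finite-valued function $W$ of $\Theta$ and all functions $F_p$,
$$
\mathrm I(\Theta;Y)\le \mathrm H(W)+Ne^{l\rho}\sum_{p\ge1}\frac{\rho^{2p}}{(p!)^2}\,\mathbb E\|M_p-F_p(W)\|_F^2.
$$

*Proof*: Let $p_\Theta$ and $p_W$ be the laws of one series given $\Theta$ and given $W$. Mutual information is at most the average divergence from any reference law. Hence
$$
\mathrm I(\Theta;Y)\le \mathrm H(W)+\mathrm I(\Theta;Y|W)\le \mathrm H(W)+N\,\mathbb E\,\mathrm{KL}(p_\Theta\|p_W).
$$
Apply (6), noting that $\mathbb E[\|x\|^2\mid\Theta]=l\rho$. Finally, $\mathbb E[M_p|W]$ is the best mean-square approximation of $M_p$ by a function of $W$. ∎

We will also use the expansion
$$
A_p(\theta)=\sum_{\mathbf m,\mathbf m'\in\{1,\dots,l\}^p}\mathbb E\Big[\prod_{i=1}^p\xi_{m_i}\bar\xi_{m'_i}\Big]\ \bigotimes_{i=1}^pa(\theta_{m_i})a(\theta_{m'_i})^*.\tag{8}
$$
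A term vanishes unless $\mathbf m'$ is a rearrangement of $\mathbf m$. Each of its $T^{2p}$ entries is then its coefficient times $T^{-p}e^{2\pi\mathrm i\,\mathbf n\cdot\theta}$. Here $\mathbf n\in\mathbb Z^l$ is supported on the entries of $\mathbf m$, and $\|\mathbf n\|_\infty\le pT$. Put
$$
\chi_{\mathbf n}=\frac1P\sum_je^{2\pi\mathrm i\,\mathbf n\cdot\theta_j}.
$$
If the $\chi_{\mathbf n}$ occurring in a collection of terms are known to within $\epsilon$, then the contribution of these terms to $M_p$ is known to within $K^{2p}\epsilon$ in Frobenius norm.

## Appendix B

*Proof of Theorem 1*:

We first analyze the method for any order $q$ and any $\delta,\eta$ allowed in section 3.2. Both halves of the theorem use this analysis. Write $Q=\binom lq$.

**Locating the subsets.** A *face* is an ordered $q$-tuple of distinct frequencies of one class. Define $S(\varphi)=\sum_fG(\varphi-f)$, where the sum runs over all faces of all classes. By Lemma 1, $\mathbb E[\hat S(\varphi)|\Theta]-S(\varphi)$ is negligible.

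Given $\Theta$, the products in Step 1 are independent, and each of their moments is bounded uniformly in $T$. By the Marcinkiewicz–Zygmund inequality and (2), the $2p$-th central moment of $\hat S(\varphi)$ is at most $C_pT^{2p(1-\delta)}$. Taking $p$ large and using a union bound, we find that the event
$$
\mathcal E=\{|\hat S-S|\le\zeta\text{ at all $3b$-separated grid $q$-tuples}\}
$$
has high probability.

Call a class *isolated* if each of its faces is more than $4b$ from every other face. Different faces of one class are at least $\Delta$ apart. A given class is therefore isolated with probability $1-O(Pb^q)=1-o(1)$.

*Lemma 4*: There is a constant $C_1$ such that, on $\mathcal E$ and for large $T$, every accepted tuple is within $r=C_1\zeta/T$ of a face. Moreover, the grid tuple nearest to an isolated class is a candidate.

*Proof*: Let $\varphi$ be accepted. Then $S(\varphi)\ge1/2-\zeta$, so some face $f$ is within $b$ of $\varphi$. All terms of $S$ are nonnegative. For grid tuples $\psi$ within $2b$ of $\varphi$, it follows that
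$$
G(\psi-f)\le S(\psi)\le G(\psi-\varphi)+3\zeta.
$$
Rounding to the grid changes $G$ by $o(\zeta)$. Thus $G(\psi-f)\le G(\psi-\varphi)+4\zeta$ for every $\psi$ within $\tau=1/(8T)$ of $f$.

Taking $\psi=f$ and using part 2 of Lemma 1 gives $|f-\varphi|\le\tau$. Next obtain $\psi$ from $f$ by moving coordinate $m$ a distance $\tau$ away from $\varphi_m$. This gives
$$
g(\tau)\le g(\tau+|f_m-\varphi_m|)+4\zeta.
$$
By part 3 of Lemma 1, $|f_m-\varphi_m|\le C_1\zeta/T$.

If $f$ is a face of an isolated class, then $S(\psi)-G(\psi-f)$ is negligible for $|\psi-f|\le3b$. The grid tuple nearest to $f$ therefore passes both tests of Step 2. ∎

**Counting false candidates.** A candidate is *false* if it is not within $r$ of a reordering of any class. Divide $\mathbb T^l$ into cubes of side $1/D$, where $D=\lceil1/r\rceil$, and call them *cells*. Put $\alpha=\log P/\log D$, so that $\alpha\to\kappa/(\delta-\eta)$. Let $X$ be the number of cells containing a false candidate.

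*Lemma 5*: If $q=l$, then $X=0$ on $\mathcal E$. If $q<l$, then
$$
\mathbb E[X\mathbf 1_{\mathcal E}]\le CP\max_{2\le n\le Q}D^{(n-1)(\alpha-\beta_q)}.
$$

*Proof*: The case $q=l$ follows from Lemma 4. Let $q<l$, assume $\mathcal E$, and let $\varphi$ be a false candidate. To each set of $q$ positions, assign a class with a face within $r$ of the corresponding subtuple of $\varphi$. Let $j_1,\dots,j_n$ be the distinct classes used, and let $E_i$ be the union of the sets assigned to $j_i$.

The entries of $\varphi$ indexed by $E_i$ are within $r$ of frequencies of class $j_i$. These frequencies are distinct because $\varphi$ is admissible. As $\varphi$ is false, $2\le n\le Q$. Also $\sum_i\binom{|E_i|}q\ge Q$.

Fix a cell, the indices $j_i$ and the sets $E_i$. The required frequencies must lie in fixed intervals of length $O(1/D)$, which has probability at most $C\prod_iD^{-|E_i|}$. Summing over the cells and the indices gives at most $CPD^{z}$, where
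$$
z=l-\alpha-\sum_i(|E_i|-\alpha)=\Big[l-\beta_q-\sum_i(|E_i|-\beta_q)\Big]+(n-1)(\alpha-\beta_q).
$$
For integers $q\le e\le l$,
$$
e-\beta_q\ge(l-\beta_q)\binom eq\Big/Q,
$$
because equality holds at $e=q$ and $e=l$, and the right side is convex in $e$. Summing this over $e=|E_i|$ shows that the bracket is at most 0. There are only $O(1)$ choices of the sets $E_i$. ∎

**Success.** Suppose that $\delta>\max(1,\kappa/\beta_q)$. For small $\eta$, Lemma 5 gives $\mathbb E[X\mathbf 1_{\mathcal E}]=o(P)$.

After thinning, at most one tuple lies within $r$ of each class, up to reordering, and at most one lies in each cell. At most $P+X$ tuples therefore remain. On $\mathcal E$, each isolated class is within $3r\le1/T$ of one of them, up to reordering, and different isolated classes use different tuples. Cutting the list to length $P$ loses at most $X$ isolated classes. Hence learning succeeds.

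Now let $\nu>\nu_1$ and $q=\lceil\kappa\rceil$. If $(\kappa/\beta_q-1)_+\le\gamma$, the preceding argument applies with order $q$. Otherwise $q<l$ and $\nu>2\kappa+2(q+1)\gamma$. The argument then applies with order $q+1$, since $\beta_{q+1}>q>\kappa$.

**Failure below the step.** From now on $q=\lceil\kappa\rceil$. Let $W_1$ record, to accuracy $1/N$, all $\chi_{\mathbf n}$ for which $\|\mathbf n\|_\infty\le qT$ and $\mathbf n$ has at most $q-1$ nonzero entries. Since $\kappa>q-1$,
$$
\mathrm H(W_1)=O(T^{q-1}\log T)=o(P).
$$
By (8), $W_1$ determines $M_1,\dots,M_{q-1}$ to within $O(1/N)$. Lemma 3, with (7) for $p\ge q$, gives
$$
\mathrm I(\Theta;Y)\le o(P)+CN\rho^{2q}/P.
$$
By (4), learning fails for $\nu<2\kappa+2q\gamma$. This completes the proof when $\kappa\le\beta_q$.

**Failure below the ramp.** Suppose that $\kappa>\beta_q$, so $q<l$. An estimator can ignore series, so it suffices to treat $\nu$ just below $\nu_1$. The number $\delta$ in (2) then satisfies
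$$
1<\delta<1+\gamma,\qquad\Gamma:=(Q-1)(\kappa-\delta\beta_q)>0.
$$

Consider (8) with $p=q$. The terms in which $\mathbf m$ has a repeated entry contribute a quantity that $W_1$ determines to within $O(1/N)$. The other terms sum to $\sum_{|E|=q}B(\theta_E)$, where $\theta_E$ is the subtuple at the positions $E$. The function $B$ is the same for all $E$. It is $CT$-Lipschitz in Frobenius norm, since $\|a\|=1$ and $\|a'\|\le2\pi T$.

Round all frequencies to a grid with $D_0=\lceil T^\delta\rceil$ points. Let $W_2$ be the multiset of the $QP$ rounded subtuples, with no record of their classes. Counting multisets gives
$$
\mathrm H(W_2)\le\log\binom{D_0^q+QP-1}{QP}\le QP(q\delta-\kappa)\log T+O(P).
$$

The variable $W_2$ determines the sum of $B$ over the rounded subtuples. The rounding errors of different classes are independent, identically distributed, and of norm $O(T^{1-\delta})$. Their common mean is deterministic and can be included in $F_q$. With $W=(W_1,W_2)$, we can therefore arrange that
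$$
\mathbb E\|M_q-F_q(W)\|_F^2\le CT^{2-2\delta}/P+C/N^2.
$$
Use $W_1$ for $p<q$ and (7) for $p>q$. By (2) and $\delta<1+\gamma$, both $N\rho^{2q}T^{2-2\delta}/P$ and $N\rho^{2q+2}/P$ are $O(P)$. Lemma 3 yields
$$
\mathrm I(\Theta;Y)\le QP(q\delta-\kappa)\log T+O(P).
$$
Let $U$ be the cell containing $\theta_1$. Since $l\delta-Q(q\delta-\kappa)=\kappa+\Gamma$, inequality (3) gives
$$
\mathrm H(U|Y)\ge(\kappa+\Gamma-l\eta)\log T-O(1).
$$

Let $\mathcal L_0$ consist of the cells within $r$ of a candidate. By Lemma 4, it contains $U$ with high probability. Its size is $O(P+X)$. By Lemma 5 and Markov's inequality, this is at most $T^{\kappa+\Gamma+O(\eta)}$ with high probability.

Now take any estimator. For each reordering of each tuple on its list, choose one candidate within $2/T$, if there is one. Let $\mathcal L_1$ consist of the cells within $r$ of the chosen candidates. Then $|\mathcal L_1|=O(P)$.

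Suppose that $\mathcal E$ holds and that class 1 is isolated and found. Some chosen candidate $\varphi$ is then within $3/T$ of $\theta_1$. Each $q$-subtuple of $\varphi$ is within $r$ of a face, and isolation forces this to be the corresponding face of $\theta_1$. Hence $|\varphi-\theta_1|\le r$ and $U\in\mathcal L_1$.

By Lemma 2, the upper limit of the probability that class 1 is found is $O(\eta)/\Gamma$. As $\eta$ is arbitrarily small, learning fails. ∎

## Appendix C

*Proof of Theorem 2*:

**Success.** For $z\sim\mathcal{CN}(0,1)$, let $\Phi(e)=\Pr(|\sqrt e+z|^2\ge v_0\log T)$. This function is increasing, $\Phi(0)=T^{-v_0}$, and Gaussian tail bounds give
$$
\Phi(v\log T)=T^{-(\sqrt{v_0}-\sqrt v)^2+o(1)},\qquad0\le v<v_0.
$$
In particular $\Phi(\rho\omega)=T^{-v_1+o(1)}$. The choice of $\sigma$ gives
$$
l(v_0-v_1)\le\kappa,\qquad \nu_2(R')=2\kappa+2lv_1-lv_0\ge\kappa+lv_1.\tag{9}
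$$

For $E\subseteq\{1,\dots,l\}$, let $n_E(\varphi)$ count the classes that have a frequency within $b$ of $\varphi_m$ for every $m\in E$. It is binomial with mean $O(Pb^{|E|})$. By Chernoff's bound, with high probability
$$
n_E(\varphi)\le(1+Pb^{|E|})\log^2T
$$
for all $E$ and all admissible $\varphi$. Condition on such a $\Theta$, and take $\eta$ so small that $Pb^l\le1$.

By Lemma 1, up to a negligible error,
$$
\mathbb EZ(\varphi)=\frac NP\sum_f\prod_{m=1}^l\Big(\Phi\big(\rho\omega g(\varphi_m-f_m)\big)-\Phi(0)\Big).
$$
The sum runs over the reordered classes within $b$ of $\varphi$. It has at most $2\log^2T$ terms, all nonnegative. If $\varphi$ is the grid tuple nearest to a class, then $\mathbb EZ(\varphi)\ge T^{-o(1)}Z_0$. If $\varphi$ is more than $1/(3T)$ from every reordered class, part 2 of Lemma 1 gives $\mathbb EZ(\varphi)\le T^{-c}Z_0$, with $c$ independent of $\eta$.

An event $A$ with $\Pr(A)\ge\Phi(0)$ satisfies $\mathbb E(\mathbf 1_A-\Phi(0))^2\le2\Pr(A)$. Hence the second moment of one summand of $Z(\varphi)$ is at most
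$$
T^{-lv_0+o(1)}\sum_E\big(P^{-1}+b^{|E|}\big)T^{|E|(v_0-v_1)}\le T^{-lv_0+l\eta+o(1)},
$$
where we used (9) and $\kappa<l$. The summands are independent and bounded by 1 in absolute value. Bernstein's inequality gives, with high probability and for all admissible $\varphi$,
$$
|Z(\varphi)-\mathbb EZ(\varphi)|\le T^{o(1)}\Big(1+\sqrt{NT^{-lv_0+l\eta}}\Big).
$$
By (9) and $\nu>\nu_2(R')$, this is at most $T^{-2\eta}Z_0$ for small $\eta$.

Thus, for small $\eta$, the grid tuple nearest to each class is accepted, and every accepted tuple is within $1/(3T)$ of a reordered class. Thinning leaves at most $P$ tuples, and every class is found.

**Failure.** Let $L_\theta$ be the likelihood ratio of a series of class $\theta$. Let $\bar L$ be its average over $\theta$, and let $\bar p$ be the corresponding law. By symmetry and Jensen's inequality in $\theta_2,\dots,\theta_P$,
$$
\mathrm I(\Theta;Y)\le N\,\mathbb E\,\mathrm{KL}(p_\Theta\|\bar p)=N\,\mathbb E\log\frac{\sum_jL_{\theta_j}(y)}{P\bar L(y)}\le N\,\mathbb E\log\Big(1+\frac{L_{\theta_1}(y)}{P\bar L(y)}\Big),\tag{10}
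$$
where $y$ is drawn from class 1.

For distinct frequencies $f,f'$ of one class, $|a(f)^*a(f')|\le T^{-1/2}$. Hence $\|x\|^2\le l\rho+1$ for large $T$. By (5) and convexity, for every fixed $\sigma>0$,
$$
\mathbb E\big[L_{\theta_1}(y)^\sigma\mid\theta_1\big]=\mathbb E_0L_{\theta_1}^{1+\sigma}\le CT^{\sigma(1+\sigma)R}.\tag{11}
$$

We claim that $\bar L(y)\ge c\rho^{-l/2}$ outside an event of negligible probability. Take arcs $J_1,\dots,J_l$ of length $1/(2l)$ separated by gaps of that length, and put
$$
V_m=\{f\in J_m:|a(f)^*y|^2\ge\rho\}.
$$
Fix an offset $u\in[0,1/T)$. The arc $J_m$ contains at least $T/(3l)$ points of $u+T^{-1}\mathbb Z$, and their vectors $a(f)$ are orthonormal. Given $x$, these points belong to $V_m$ independently, each with probability at least $e^{-\rho}=T^{-R/l}$. By Chernoff's bound, at least $Te^{-\rho}/(6l)$ of them do, except with probability $\exp(-cT^{1-R/l})$.

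By Markov's inequality, outside an event of negligible probability this happens for at least half of the offsets, for each $m$. Every $V_m$ then has measure at least $e^{-\rho}/(12l)$.

Let $\theta\in V_1\times\dots\times V_l$. In the average defining $L_\theta$, keep only the amplitudes $\xi_m$ whose phase is within $\rho^{-1/2}$ of that of $a(\theta_m)^*y$. This gives $L_\theta(y)\ge c\rho^{-l/2}e^{l\rho}$. Integrating over $V_1\times\dots\times V_l$ proves the claim.

On the exceptional event, use $\log(1+z)\le z$ and $\bar L\ge e^{-l\rho}$. The Cauchy–Schwarz inequality and (11) with $\sigma=2$ show that this event contributes negligibly to (10). Elsewhere, use $\log(1+z)\le z^\sigma/\sigma$, which holds for $0<\sigma\le1$. We obtain
$$
\mathrm I(\Theta;Y)\le NT^{-\sigma\kappa+\sigma(1+\sigma)R+o(1)}+o(1).
$$
For $\sigma=\min\{1,(\kappa-R)/(2R)\}$ we have $\sigma\kappa-\sigma(1+\sigma)R=\nu_2(R)-\kappa$. The bound is thus $o(P)$ when $\nu<\nu_2(R)$, and learning fails by (4). ∎

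Inequality (11) also proves the remark after Theorem 2. Given $\Theta$, the best guess of the label of one series is correct with probability
$$
\frac1P\,\mathbb E_0\max_jL_{\theta_j}\le\frac1P\Big(\sum_j\mathbb E_0L_{\theta_j}^{1+\sigma}\Big)^{1/(1+\sigma)}\le C\big(T^{(1+\sigma)R}/P\big)^{\sigma/(1+\sigma)}.
$$
If $R<\kappa$, this tends to 0 for small $\sigma$.

## Appendix D

*Proof of Theorem 3*:

**Counting blocks.** Let $[\theta_j]$ be the grid tuple nearest to $\theta_j$. Since $\omega_\infty R>R'$, for each given $j$ the pair $U_j=(I_j,[\theta_j])$ is a block with high probability.

Fix the labels, an admissible tuple $\varphi$, and $m$ series from one class. Let $E$ be the set of positions at which $\varphi$ is within $b$ of a frequency of that class. Each given $E$ occurs with probability $O(b^{|E|})$. Given the class, Lemma 1 shows that the $m$ series respond at all the other positions with probability $O(T^{-m(l-|E|)R'/l})$. Summing over $E$,
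$$
\Pr(\text{the $m$ series respond at every entry of }\varphi)\le T^{-\min(l,mR')+O(\eta)}.\tag{12}
$$

An index set has *type* $(k_1,\dots,k_n)$ if these are the sizes of its nonempty intersections with the sets $I_j$. There are $O(P^n)$ index sets of this type and $T^{l+o(1)}$ grid tuples, and different classes are independent. Hence
$$
\mathbb E\,\#\{\text{blocks of type }(k_1,\dots,k_n)\}\le T^{\,l-\sum_i\Psi(k_i)+O(\eta)},\qquad\Psi(m)=\min(l,mR')-\kappa.\tag{13}
$$

**Success.** Take $R'>\max\{R_k,(1-c_0)R\}$. Then all $\Psi(m)$ are positive. We claim that $\sum_i\Psi(k_i)>l-\kappa$ whenever $n\ge2$. If $k_iR'\ge l$ for some $i$, that term alone equals $l-\kappa$. Otherwise the sum equals $kR'-n\kappa\ge k(R'-\kappa)>l-\kappa$.

By (13), for small $\eta$ the expected number of blocks that mix different classes is $o(P)$. Each such block meets at most $k$ of the sets $I_j$. Step 3 therefore keeps an expected fraction $1-o(1)$ of the $I_j$, and clustering succeeds. The kept sets are disjoint, so there are at most $P$ of them.

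To check the returned frequencies, fix $j$ and consider the grid points farther than $1/T$ from every frequency of class $j$.

- At a point farther than $b$, all series of $I_j$ respond with probability $O(T^{-kR'/l})$. There are at most $T^{1+o(1)}$ such points, and $kR'>l$.
- At each of the remaining $T^{\eta+o(1)}$ points, the squared mean in Lemma 1 is at most $(1-c_0)\rho$. A response has probability at most $T^{-c}$, with $c$ independent of $\eta$.

Take $\eta<c$. With high probability, no block $(I_j,\varphi)$ uses any of these points. Since $\varphi$ is admissible, it is then within $1/T$ of a reordering of $\theta_j$. Hence learning succeeds.

**Failure.** Let $R<R_k$, and put
$$
\Gamma=l-\kappa-k(R-\kappa)>0,\qquad c_1=\min\{\kappa,\,l-\kappa,\,\Gamma\},\qquad R'=R-\eta.
$$
The labeling has entropy $\log(N!/k!^P)$ and is independent of the classes. Therefore
$$
\mathrm H(U_1,\dots,U_P)\ge P(k\kappa+l)\log T-O(P).
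$$
Using pure noise as the reference law, the mutual information between the signals and $Y$ is at most $\sum_i\mathbb E\|x_i\|^2=kPR\log T$. Data processing, subadditivity of entropy and symmetry give
$$
\mathrm H(U_1|Y)\ge(\kappa+\Gamma)\log T-O(1).\tag{14}
$$

Since $R'<l$, we have $\Psi(1)=R'-\kappa$. For $2\le m\le k$,
$$
\Psi(m)-m\Psi(1)=\min\{l-\kappa-m(R'-\kappa),\ (m-1)\kappa\}\ge c_1.
$$
By (13), the expected number of all blocks is at most $T^{\kappa+\Gamma+O(\eta)}$. The expected number that contain two series of one class is at most $T^{\kappa+\Gamma-c_1+O(\eta)}$.

Let $\mathcal L_0$ be the set of all blocks. With high probability it contains $U_1$ and has size at most $T^{\kappa+\Gamma+O(\eta)}$.

Call a pair of indices, or a grid tuple, *light* if it occurs in at most $T^{\Gamma-c_1/2}$ blocks. By symmetry, the expected number of blocks containing two members of $I_1$ is at most $T^{\Gamma-c_1+O(\eta)}$. For small $\eta$, all pairs in $I_1$ are therefore light with high probability.

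The other classes are independent of $\theta_1$. By (12), with high probability at most $k+T^{\kappa-R+O(\eta)}$ series respond at every entry of $[\theta_1]$. This tuple then occurs in at most $T^{k(\kappa-R)_++O(\eta)}$ blocks. Since
$$
k(\kappa-R)_+=\big(\Gamma-(l-\kappa)\big)_+\le\Gamma-c_1,
$$
the tuple $[\theta_1]$ is also light with high probability.

Now take any estimator of the classes and any rule $i\mapsto\hat\imath$. Let $\mathcal L_1$ consist of the blocks that contain a light pair $\{i,\hat\imath\}$, together with those whose tuple is light and within $2/T$ of a reordered listed tuple. Then
$$
|\mathcal L_1|\le(N+CP\log^lT)\,T^{\Gamma-c_1/2}=T^{\kappa+\Gamma-c_1/2+o(1)}.
$$
Suppose that class 1 is found, or that some member of $I_1$ receives a correct partner. Then $U_1\in\mathcal L_1$, outside an event of probability $o(1)$. By (14) and Lemma 2, the upper limit of the probability of this is $O(\eta)/c_1$. Letting $\eta\to0$ shows that learning and clustering both fail. ∎

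## Appendix E

*Proof of Proposition 1*:

Let $p_0=\lceil\log^2T\rceil$. Let $W$ record all $\chi_{\mathbf n}$ with $\|\mathbf n\|_\infty\le p_0T$ to accuracy $T^{-A}$, for a large constant $A$. Then $\mathrm H(W)\le T^{l+o(1)}=o(P)$.

By (8), the terms with $p\le p_0$ in Lemma 3 total at most $Ne^{(l+2K^2)\rho}T^{-2A}$, which tends to 0 for large $A$. With $F_p=0$, the other terms total at most $Ne^{l\rho}\sum_{p>p_0}(eK^2\rho/p)^{2p}$, which is negligible. The result follows from (3). ∎

*Proof of Proposition 2*:

Write $u=x/\sqrt\rho$ and $M_p=\mathbb E(uu^*)^{\otimes p}$. We first show that $M_{q_*}$ determines the classes. Take two configurations, and let $\Lambda$ be a class of the second that is not a class of the first.

Split the classes of the first configuration into $q_*$ groups, possibly empty, of at most $\lfloor(T-1)/l\rfloor$ classes each. We can do this so that no group contains all frequencies of $\Lambda$. If $\Lambda$ has a frequency absent from the first configuration, any split works. Otherwise $\Lambda$ meets two classes, and we put these in different groups.

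For each group, let $\sum_{t<T}d_tz^t$ be the monic polynomial whose roots are its frequencies. The linear form $\sum_td_tu(t)$ vanishes on signals from that group and is almost surely nonzero on signals from $\Lambda$. Let $F$ be the product of these $q_*$ forms. Then $\mathbb E|F(u)|^2$ is a linear function of $M_{q_*}$. It is zero for the first configuration and positive for the second, so the two tensors differ.

By compactness, estimating $M_{q_*}$ to a suitable fixed accuracy determines the classes to the required accuracy. Complex Hermite polynomials in $y$ give an unbiased estimate of $\rho^{q_*}M_{q_*}$ with variance $O(1/N)$ for $\rho\le1$. Hence $N=C\rho^{-2q_*}$ suffices.

For the lower bound we exhibit two configurations with equal $M_p$ for all $p<q_*$. Let class $j$ consist of the $l$-th roots of $z_j=e^{2\pi\mathrm i(j+\alpha)/P}$. This configuration meets the separation condition.

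- If $q_*=2$, exchange one frequency between two classes. This leaves $M_1$ unchanged.
- If $q_*>2$, compare $\alpha=0$ with $\alpha=1/2$. In class $j$, the covariance of $u(t)$ and $u(t')$ is $l\,z_j^{(t-t')/l}$ if $l$ divides $t-t'$, and is zero otherwise. By Wick's formula, for $p<q_*$ each entry of its moment tensor is a fixed Laurent polynomial in $z_j$ of degree at most $p\lfloor(T-1)/l\rfloor<P$. The average over $j$ therefore does not depend on $\alpha$.

Since $\mathbb E\|u\|^{2p}\le C^pp!$, the expansion used for (6) converges absolutely for small $\rho$. It bounds the divergence between the two laws of one series by $O(\rho^{2q_*})$. By Pinsker's inequality, distinguishing the two configurations with probability $2/3$ requires $N\ge c\rho^{-2q_*}$. ∎

## References

1. L. Pogorelyuk and C. W. Rowley. Clustering of series via dynamic mode decomposition and the matrix pencil method. arXiv:1802.09878, 2018.
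2. P. J. Schmid. Dynamic mode decomposition of numerical and experimental data. *J. Fluid Mech.*, 2010.
3. Y. Hua and T. K. Sarkar. Matrix pencil method for estimating parameters of exponentially damped/undamped sinusoids in noise. *IEEE Trans. Acoust. Speech Signal Process.*, 1990.
4. A. Moitra. Super-resolution, extremal functions and the condition number of Vandermonde matrices. arXiv:1408.1681, 2014.
5. W. Li, Z. Zhu, W. Gao and W. Liao. Stability and super-resolution of MUSIC and ESPRIT for multi-snapshot spectral estimation. arXiv:2105.14304, 2021.
6. W. Huang and P. Liu. Stability analysis of single- and multi-snapshot ESPRIT. arXiv:2611.13633, 2026.
7. Y. Chen and H. V. Poor. Learning mixtures of linear dynamical systems. arXiv:2201.11211, 2022.
8. A. Bakshi, A. Liu, A. Moitra and M. Yau. Tensor decompositions meet control theory: learning general mixtures of linear dynamical systems. arXiv:2307.06538, 2023.
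9. L. Ramesh, C. R. Murthy and H. Tyagi. Multiple support recovery using very few measurements per sample. arXiv:2105.09855, 2021.
10. A. Carpentier and N. Verzelen. The low-degree sample complexity of clustering Gaussian mixtures with more groups than dimensions. arXiv:2611.25163, 2026.
11. A. Perry, J. Weed, A. S. Bandeira, P. Rigollet and A. Singer. The sample complexity of multireference alignment. *SIAM J. Math. Data Sci.*, 2019.
12. P. Chevalier, L. Albera, A. Ferréol and P. Comon. On the virtual array concept for higher order array processing. *IEEE Trans. Signal Process.*, 2005.
13. G. Bresler, C. Guo, Y. Polyanskiy and A. Yao. Partial and exact recovery of a random hypergraph from its graph projection. arXiv:2502.14988, 2025.
14. Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.
15. M. Hayashi. Exponential decreasing rate of leaked information in universal random privacy amplification. *IEEE Trans. Inform. Theory*, 2011.
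16. D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*, 2004.
17. C. Butucea and Yu. I. Ingster. Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli*, 2013.
18. G. Reeves, J. Xu and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. *Conference on Learning Theory*, 2019.
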